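# A Short Proof of a Corrected Generalization Bound for Group-Specific Feature Space Sharing

Claude

*Autonomous unpublished manuscript*

## Abstract

When several tasks learn their own kernel combinations, a constraint on the pairwise differences of the kernel weights controls how much they share. Yousefi, Georgiopoulos and Anagnostopoulos stated a generalization theorem for this model, consisting of a margin inequality and a Rademacher complexity estimate. That theorem cannot be proved at full strength, because the estimate is false, as is the risk bound obtained from it. This note gives counterexamples, proves the margin inequality as stated, and proves a corrected estimate in a few lines. For $T$ tasks, $M$ kernels, $n$ samples per task and constraint radius $\gamma$, the original estimate, with its original constant, is recovered once $\gamma M$ exceeds a constant multiple of $\min\{T+\log M,\,nT\}$. Below a smaller constant multiple, it fails.

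## 1 Introduction

Multi-Task Learning (MTL) trains related tasks together, so that each may profit from the data of the others. In Multi-Task Multiple Kernel Learning (MT-MKL), the tasks share information through their choice of kernel. The model of [14] gives every task its own combination of $M$ base kernels and restricts the pairwise differences of the weights. The main theorem of [14] bounds the Empirical Rademacher Complexity (ERC) of the resulting Hypothesis Space (HS) by $\sqrt{\sqrt3\gamma RM/(nT)}$, where $R$ bounds the squared norm of each predictor.

However, this quantity tends to zero with $\gamma$, although tasks with identical kernels still choose their predictors separately. For example, take $T=2$, $n=M=R=\gamma=1$ and the constant kernel $1$. Each task may use any constant function with value in $[-1,1]$, so the ERC is $1$. The claimed bound is $\sqrt{\sqrt3/2}<1$.

Earlier work, along two directions, suggests the right form of the bound. The first concerns the cost of selecting one kernel. For a single task, Cortes et al. [2] obtained a tight $\sqrt{\log M}$ dependence from the moments of Rademacher quadratic forms, and Maurer et al. [7] gave a general inequality in which this cost is additive. Kernels common to all tasks are treated in [5] and [10]. In particular, it is observed in [5] that the bound obtained there for equal per-task norm constraints does not decrease with $T$. These results do not involve a constraint on the differences between the tasks' kernel weights.

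The second direction writes each task's parameter as a common part plus a deviation. This is done for predictors in [3] and for kernel weights in [11]. It is also used in [15], which bounds the ERC under a different constraint.

In this note, the decomposition of [3] is combined with a moment bound of the kind used in [2]. The common part supplies the term missing from [14], and the deviation requires only the Cauchy–Schwarz inequality. The representer expansion, Lagrangian optimization, Hadamard-product identity and trace computations of [14] are not needed. The techniques are standard. The contribution is the correction, its short proof, and the range of validity of the original estimate. I am not aware of an earlier correction or of another proof.

Section 2 defines the HS and recalls the original claim. Section 3 states the counterexamples, the corrected theorem and the range of validity, and Section 4 concludes. All proofs are in the Supplementary Materials.

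**Notation**: Boldface marks vectors and matrices, a prime marks a transpose, and $\succeq$ compares vectors entry by entry. Also, $\mathbb N_S\triangleq\{1,\dots,S\}$, $[a]_+\triangleq\max\{a,0\}$, and $\log$ is the natural logarithm. The letter $\sigma$ always denotes independent uniform random signs.

## 2 Formulation

The sample $S=\{(x_t^i,y_t^i)\}_{t\in\mathbb N_T,\,i\in\mathbb N_n}$ consists of independent pairs, those of task $t$ having distribution $P_t$ on $\mathcal X\times\{-1,1\}$. Let $k_1,\dots,k_M$ be positive semidefinite kernels on $\mathcal X$, and let $\mathcal H_{t,\boldsymbol\theta}$ be the reproducing kernel Hilbert space of $\sum_m\theta_t^mk_m$. For $\gamma\ge0$, the feasible weights and the HS are

$$
\Omega\triangleq\Big\{(\boldsymbol\theta_1,\dots,\boldsymbol\theta_T):\ \boldsymbol\theta_t\succeq\mathbf 0,\ \|\boldsymbol\theta_t\|_1\le1\ \ \forall t,\quad \sum_{t<s}\|\boldsymbol\theta_t-\boldsymbol\theta_s\|_2^2\le\gamma^2\Big\},
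$$

$$
\mathcal H\triangleq\bigcup_{\boldsymbol\theta\in\Omega}\Big\{\boldsymbol f=(f_1,\dots,f_T):\ f_t\in\mathcal H_{t,\boldsymbol\theta},\ \|f_t\|^2_{\mathcal H_{t,\boldsymbol\theta}}\le R_t\ \ \forall t\Big\}.
$$

As in the proof in [14], it is assumed throughout that $k_m(x,x)\le1$ and $R_t\le R$, where $R>0$. The usual measurability of suprema is also assumed. The ERC is

$$
\hat{\mathfrak R}_S(\mathcal H)\triangleq\frac1{nT}\,\mathbb E_\sigma\sup_{\boldsymbol f\in\mathcal H}\sum_{t,i}\sigma_t^if_t(x_t^i).
$$

With $\ell_\rho(a)\triangleq\min\{1,[1-a/\rho]_+\}$, the risk and the empirical margin error are

$$
\mathrm{er}(\boldsymbol f)\triangleq\frac1T\sum_tP_t\{yf_t(x)<0\},\qquad
\widehat{\mathrm{er}}_\rho(\boldsymbol f)\triangleq\frac1{nT}\sum_{t,i}\ell_\rho\big(y_t^if_t(x_t^i)\big).
$$

The theorem of [14] makes two assertions. The first is that, for fixed $\rho>0$ and $\delta\in(0,1)$, with probability at least $1-\delta$,

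$$
\mathrm{er}(\boldsymbol f)\le\widehat{\mathrm{er}}_\rho(\boldsymbol f)+\frac2\rho\,\hat{\mathfrak R}_S(\mathcal H)+3\sqrt{\frac{\log(1/\delta)}{2nT}}\qquad\forall\boldsymbol f\in\mathcal H.\tag{1}
$$

The second is that

$$
\hat{\mathfrak R}_S(\mathcal H)\le\sqrt{\frac{\sqrt3\,\gamma RM}{nT}}.\tag{2}
$$

A smaller class $\mathcal F\subseteq\mathcal H$, with the constraint $\sum_{t<s}\|\boldsymbol\theta_t-\boldsymbol\theta_s\|_2\le\gamma$, is also considered in [14]. All results below hold for $\mathcal F$ too, since the lower bounds use only equal weight vectors.

## 3 Generalization Bound based on Rademacher Complexity

The following proposition shows that neither (2) nor the risk bound derived from it holds in general.

**Proposition 1.** *Let $R_t=R$ for all $t$, and let $\gamma\ge0$.*

*(a) If $k_1(x,x)=1$ for all $x$, then $\hat{\mathfrak R}_S(\mathcal H)\ge\sqrt{R/(3n)}$ on every sample. If the Gram matrix of $k_1$ is the identity in every task, then $\hat{\mathfrak R}_S(\mathcal H)\ge\sqrt{R/n}$, so that (2) fails whenever $\sqrt3\gamma M<T$.*

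*(b) Fix $n,M,\gamma,\delta$, and set $R=2n$ and $\rho=1$. There are kernels and distributions such that, for all large $T$, the inequality obtained by substituting (2) into (1) fails with probability one.*

Changing the constant or rescaling $R$ therefore cannot repair (2). An additional term is needed.

**Theorem 1.** *Inequality (1) holds with probability at least $1-\delta$. Moreover, on every sample,*

$$
\hat{\mathfrak R}_S(\mathcal H)\le\sqrt{\frac{R\,\big(D+\gamma\sqrt{3M}\big)}{nT}},\qquad\text{where }D\triangleq\big(\sqrt T+\sqrt{2\log M}\big)^2.\tag{3}
$$

In the term containing $\gamma$, (3) improves the factor $M$ of (2) to $\sqrt M$. The new term $D$ pays for $T$ separate predictors and one common kernel. As $T\to\infty$ with the other parameters fixed, the bound tends to $\sqrt{R/n}$, which is optimal by Proposition 1(a).

The omission in [14] occurs in the maximization of a linear form $\sum_t\boldsymbol\theta_t'\boldsymbol u_t$ over $\Omega$. The maximizer reported there satisfies $\sum_t\boldsymbol\theta_t=\mathbf 0$, so it is feasible only if it vanishes. The resulting value accounts for the deviations of the weights from their mean, but not for the mean itself.

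The next proposition determines, up to an absolute constant, when the original estimate is true.

**Proposition 2.** *Let $B\triangleq\min\{D,nT\}$.*

*(a) Estimate (2) holds for all kernels and samples if $\sqrt3\gamma(M-\sqrt M)\ge D$, and also if $\gamma M\ge2B$.*

*(b) Let $R_t=R$ for all $t$. For all $n,T,M$, there are kernels and a sample such that $\hat{\mathfrak R}_S(\mathcal H)^2\ge RB/(18nT)$ for every $\gamma\ge0$. For these, (2) fails if $\gamma M\le B/32$.*

Thus, for any parameters at which (2) is valid for all kernels and samples, $B\le18\sqrt3\gamma M$. At all such parameters, (3) and the trivial bound $\sqrt R$ recover (2) within a factor $\sqrt{19}$. When $M\to\infty$ and $\log M=o(T)$, the threshold is asymptotically exact: $\sqrt3\gamma M\ge(1+o(1))T$ suffices by Proposition 2(a), and $\sqrt3\gamma M\ge T$ is necessary by Proposition 1(a).

## 4 Conclusions

The margin inequality of [14] is correct, but the accompanying complexity estimate omits the contribution of the mean kernel weights. Separating the mean from the deviations repairs the estimate and shortens its proof. Additional tasks reduce the cost of learning the kernels, while the worst-case cost $\sqrt{R/n}$ of learning each predictor remains. The algorithm and experiments of [14] do not rely on the estimate.

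## Supplementary Materials

The complexity estimate uses one lemma. Its proof is the classical Gaussian moment comparison behind Khintchine's inequality.

**Lemma 1.** *Let $\mathbf A$ be symmetric positive semidefinite with $\operatorname{tr}\mathbf A\le1$, and let $u\triangleq\boldsymbol\sigma'\mathbf A\boldsymbol\sigma$. Then $\mathbb Eu^2\le3$, and $\mathbb Ee^{\lambda u/2}\le(1-\lambda)^{-1/2}$ for $0<\lambda<1$.*

*Proof.* Let $g$ be standard normal, $\boldsymbol v$ a unit vector and $p$ a positive integer. In the expansion of $\mathbb E(\boldsymbol v'\boldsymbol\sigma)^{2p}$, only monomials with all exponents even survive, and their coefficients are non-negative. Since $\mathbb Eg^{2j}\ge1$, replacing the signs by independent standard normals gives $\mathbb E(\boldsymbol v'\boldsymbol\sigma)^{2p}\le\mathbb Eg^{2p}$.

By the spectral theorem, $u$ is a fixed convex combination of $0$ and such squares $(\boldsymbol v'\boldsymbol\sigma)^2$. Convexity gives $\mathbb Eu^p\le\mathbb Eg^{2p}$. Taking $p=2$ proves the first claim, and summing the exponential series proves the second. ∎

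### Proof of Theorem 1

**The estimate (3).** Let $\mathbf K_t^m$ be the Gram matrix of $k_m$ on task $t$. Put $u_t^m\triangleq\boldsymbol\sigma_t'\mathbf K_t^m\boldsymbol\sigma_t/n$ and $\boldsymbol u_t\triangleq[u_t^1,\dots,u_t^M]'$. Lemma 1 applies to every $u_t^m$. As in [14], the reproducing property and two applications of Cauchy–Schwarz give, for $\boldsymbol f\in\mathcal H$ with weights $\boldsymbol\theta$,

$$
\frac1{nT}\sum_{t,i}\sigma_t^if_t(x_t^i)\le\frac1{nT}\sum_t\sqrt{Rn\,\boldsymbol\theta_t'\boldsymbol u_t}\le\sqrt{\frac R{nT}\sum_t\boldsymbol\theta_t'\boldsymbol u_t}.\tag{4}
$$

The mean $\bar{\boldsymbol\theta}\triangleq\frac1T\sum_t\boldsymbol\theta_t$ satisfies $\|\bar{\boldsymbol\theta}\|_1\le1$ and $T\sum_t\|\boldsymbol\theta_t-\bar{\boldsymbol\theta}\|_2^2=\sum_{t<s}\|\boldsymbol\theta_t-\boldsymbol\theta_s\|_2^2\le\gamma^2$. Therefore

$$
\sum_t\boldsymbol\theta_t'\boldsymbol u_t=\bar{\boldsymbol\theta}'\sum_t\boldsymbol u_t+\sum_t(\boldsymbol\theta_t-\bar{\boldsymbol\theta})'\boldsymbol u_t\le\max_m\sum_tu_t^m+\gamma\sqrt{\frac1T\sum_{t,m}(u_t^m)^2}.\tag{5}
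$$

The right side does not depend on $\boldsymbol f$ or $\boldsymbol\theta$. By Jensen's inequality and Lemma 1, its last term has expectation at most $\gamma\sqrt{3M}$. For the maximum, use the usual exponential argument (see [1, Section 2.5]). Jensen's inequality, independence across tasks, Lemma 1 and $-\log(1-\lambda)\le\lambda/(1-\lambda)$ give

$$
\mathbb E\max_m\sum_tu_t^m\le\frac2\lambda\log\sum_m\prod_t\mathbb Ee^{\lambda u_t^m/2}\le\frac{2\log M}\lambda+\frac T{1-\lambda}.
$$

The infimum over $0<\lambda<1$ is $D$. Inserting (5) into (4), taking the supremum over $\boldsymbol f$, and applying Jensen's inequality to the square root proves (3).

**The margin inequality (1).** Three standard facts are used. Let $Z_1,\dots,Z_N$ be independent, not necessarily identically distributed.

- *Symmetrization* [12, Section 2.3]. For a class of $[0,1]$-valued functions $h$, $\ \mathbb E\sup_h\sum_j(\mathbb Eh(Z_j)-h(Z_j))\le2\,\mathbb E\sup_h\sum_j\sigma_jh(Z_j)$.
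- *Bounded differences* [8]. If changing one argument changes $G(Z_1,\dots,Z_N)$ by at most $c$, then $G\le\mathbb EG+c\sqrt{N\log(1/\delta)/2}$ with probability at least $1-\delta$.
- *Contraction* ([4], in the form given in [9]). For bounded $A\subset\mathbb R^N$ and $L$-Lipschitz $\psi_j:\mathbb R\to\mathbb R$, $\ \mathbb E\sup_{\boldsymbol a\in A}\sum_j\sigma_j\psi_j(a_j)\le L\,\mathbb E\sup_{\boldsymbol a\in A}\sum_j\sigma_ja_j$.

Apply them to the $N=nT$ triples $(t,x_t^i,y_t^i)$, with

$$
\Phi\triangleq\sup_{\boldsymbol f\in\mathcal H}\big(\mathbb E\,\widehat{\mathrm{er}}_\rho(\boldsymbol f)-\widehat{\mathrm{er}}_\rho(\boldsymbol f)\big),\qquad
\Psi\triangleq\frac1N\,\mathbb E_\sigma\sup_{\boldsymbol f\in\mathcal H}\sum_{t,i}\sigma_t^i\,\ell_\rho\big(y_t^if_t(x_t^i)\big).
$$

Symmetrization gives $\mathbb E(\Phi-2\Psi)\le0$. Changing one observation changes each of $\Phi$ and $\Psi$ by at most $1/N$, and hence $\Phi-2\Psi$ by at most $3/N$. So, with probability at least $1-\delta$,

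$$
\Phi\le2\Psi+3\sqrt{\frac{\log(1/\delta)}{2N}}.
$$

Contraction gives $\Psi\le\hat{\mathfrak R}_S(\mathcal H)/\rho$. Since $\mathrm{er}(\boldsymbol f)\le\mathbb E\,\widehat{\mathrm{er}}_\rho(\boldsymbol f)$, inequality (1) follows. ∎

The proof in [14] quotes the margin inequality from [6], with $\log(2/\delta)$. Applying bounded differences once, to $\Phi-2\Psi$, gives the stated $\log(1/\delta)$.

### Proof of Proposition 1

Let every task put all its weight on $k_1$. This is feasible for every $\gamma\ge0$.

(a) Maximizing over each $f_t$ separately attains equality in the first step of (4). Hence

$$
\hat{\mathfrak R}_S(\mathcal H)\ge\sqrt{\frac Rn}\cdot\frac1T\sum_t\mathbb E\sqrt{u_t^1}.
$$

For identity Gram matrices, $u_t^1=1$, which gives the second claim. The first follows by a standard interpolation of moments (see [13, Section 2.6]). If $\operatorname{tr}\mathbf A=1$ in Lemma 1, Hölder's inequality gives $1=\mathbb Eu\le(\mathbb E\sqrt u)^{2/3}(\mathbb Eu^2)^{1/3}$, so that

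$$
\mathbb E\sqrt u\ge1/\sqrt3.\tag{6}
$$

(b) Let $\mathcal X=\mathbb N_{2n}$, and let every base kernel be the Kronecker delta. In every task, let $x$ be uniform and $y=1$. Given $S$, set $f_t=1$ on the sample points of task $t$ and $f_t=-1$ elsewhere. Then $\|f_t\|^2=2n=R$, $\widehat{\mathrm{er}}_1(\boldsymbol f)=0$ and $\mathrm{er}(\boldsymbol f)\ge1/2$. The claimed upper bound on this risk is

$$
2\sqrt{\frac{2\sqrt3\gamma M}T}+3\sqrt{\frac{\log(1/\delta)}{2nT}},
$$

which tends to $0$ as $T\to\infty$. ∎

### Proof of Proposition 2

(a) The first condition says that $D+\gamma\sqrt{3M}\le\sqrt3\gamma M$, so (3) implies (2). Now suppose that $\gamma M\ge2B$.

- If $B=nT$, then (2) follows from $|f_t(x)|\le\sqrt R$.
- If $B=D$ and $M\ge2$, then the first condition holds, because $\sqrt3(1-1/\sqrt2)>1/2$.
- If $M=1$, then $B=T$. By (4) and $\mathbb Eu_t^1\le1$, the ERC is at most $\sqrt{R/n}$, which implies (2).

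(b) Put $q\triangleq\min\{n,\lfloor(\log_2M)/T\rfloor\}$ and $r\triangleq\max\{q,6\}$. First, $B\le3rT$. This is immediate if $q=n$. Otherwise $\log_2M<(r+1)T$, and

$$
\frac D{rT}\le\Big(\frac1{\sqrt r}+\sqrt{2(1+1/r)\log2}\Big)^2\le\Big(\frac1{\sqrt6}+\sqrt{\tfrac73\log2}\Big)^2<3.
$$

It therefore suffices to find an example with $\hat{\mathfrak R}_S(\mathcal H)^2\ge Rr/(6n)$. If $r=6$, the identity Gram matrices of Proposition 1(a) provide one.

If $r=q$, use the standard construction that repeats the points of a shattered set. Let $\mathcal X=\mathbb N_T\times\mathbb N_q$. The sample of task $t$ consists of the points $(t,1),\dots,(t,q)$, each repeated at least $\lfloor n/q\rfloor\ge n/(2q)$ times. Since $2^{qT}\le M$, the base kernels can be chosen to include $h(x)h(z)$ for every $h:\mathcal X\to\{-1,1\}$. Putting all weight on this kernel in every task shows that $(\sqrt R\,h,\dots,\sqrt R\,h)\in\mathcal H$.

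Given the random signs, choose $h(x)$ to agree in sign with the sum of the signs attached to the copies of $x$. By (6) with $\mathbf A=\mathbf 1\mathbf 1'/b$, a sum of $b$ signs has expected absolute value at least $\sqrt{b/3}$. Hence

$$
\hat{\mathfrak R}_S(\mathcal H)\ge\frac{\sqrt R}{nT}\cdot qT\sqrt{\frac n{6q}}=\sqrt{\frac{Rq}{6n}},
$$

as required. The last assertion follows from $18\sqrt3<32$. ∎
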